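# Foresight Helps a Committed Principal: Tight Regret in Incentive Decision Processes with a Discounting Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Incentive Decision Process, a principal repeatedly offers an agent a payment for one of $N$ ordered alternate actions, and observes only whether the offer is accepted. We study an agent that has discount factor $\beta$ and best responds exactly to a policy to which the principal has committed. Incentives are real numbers, and their range extends beyond the agent's hidden thresholds. Forward-looking agents are usually handled by making them act myopically. We show that this can be very costly. Against myopic responses, the worst-case regret over $H$ steps is $\Theta(\sqrt H)$, and no strategy proof policy does better. Yet one randomized policy, which knows neither $\beta$ nor $H$, has regret $O(\log\log H)+C_\beta$ for every $\beta\in(0,1)$ and any number of actions. For known $\beta$, we determine the minimax regret up to absolute constants on the whole range $[0,1)$. For unordered actions and a fixed, known $\beta\in(0,1)$, we show that the dependence on $N$ is logarithmic, whereas it is at least linear for a myopic agent.

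## 1 Introduction

Consider a utility that pays a customer to change a thermostat setting, or an employer that pays a worker to commute in a cheaper way. Each day the principal proposes one alternative and one payment, and the agent takes the offer or leaves it. The principal wants to find the cheapest acceptable offer without spending much on the search.

Reddi and Brunskill [11] formalized this problem as an Incentive Decision Process (IDP). For a myopic agent, $N$ alternate actions and $K$ incentive levels, they gave a policy whose cost is within $O(N+K)$ of optimal. They also observed that an agent who looks ahead can manipulate natural policies, and they left open how to deal with such an agent, proposing strategy proof policies as a goal. Much later work on strategic agents has a similar aim: it delays the use of the agent's responses until the agent behaves almost myopically. In the resulting bounds, foresight appears only as a penalty.

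We show that in IDPs foresight is a resource. A myopic agent responds only to the offer in front of it, so the principal must try the actions one at a time. A forward-looking agent also responds to offers that it *might* receive. The principal can therefore ask about many actions in a single step, with the rule "if you reject today's offer, tomorrow you will get a random offer from this list." If today's offer is only barely profitable, the agent rejects it when the list contains a good offer and accepts it when the list contains none. Asking is nearly free when the answer is no.

Our results concern a principal that commits to a policy and can use real-valued incentives, and an agent that best responds exactly. Regret is measured against the cheapest acceptable offer.

1. A single randomized policy has regret $O(\log\log H)+C_\beta$ for every discount factor $\beta\in(0,1)$, regardless of $N$. It needs no prior and no knowledge of $\beta$ or of the horizon $H$ (Theorem 6.3).

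2. Every strategy proof policy has regret $\Omega(\sqrt H)$ on an instance with about $\sqrt H$ actions (Corollary 7.4). Inducing myopic behavior is therefore the wrong goal for this objective.

3. For known $\beta$, the minimax regret, in the worst case over action sets, is
$$\Theta\Big(\log\log H+\min\Big\{H,\frac1{1-\beta}\Big\}+\min\{\sqrt H,\,m(\beta)\}\Big),$$
where $m(\beta)$ grows like $\log(1/\beta)/\log\log(1/\beta)$ as $\beta\to0$ (Theorem 4.1). The second term is the cost of too much foresight, and the third is the cost of too little. Even $\beta=1/H$ lowers the regret from $\sqrt H$ to $\log H/\log\log H$.

4. If the actions are not ordered, then for fixed and known $\beta\in(0,1)$ the minimax regret is $\Theta(\min\{H,\log N+\log\log H\})$. For a myopic agent it is $\Omega(\min\{H,N\})$ (Theorem 8.1).

## 2 Background

We write $\log$ for the binary logarithm and $x^+$ for $\max\{x,0\}$. An agent with discount factor $\beta\in[0,1)$ has effective horizon $\tau=1/(1-\beta)$. We often use the inequality $\beta^D\le e^{-D/\tau}$. We let $m=m(\beta)$ be the largest positive integer with $m^m\le1/\beta$, and set $m(0)=\infty$.

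With one alternate action, an IDP is a posted-price problem. Kleinberg and Leighton [9] showed that its regret against a myopic agent is $\Theta(\log\log H)$. Their search approaches the hidden threshold from the side on which offers are accepted, and squares its step size after each rejection. Our policies follow the same schedule.

One lower bound uses the following maximum-entropy inequality [4]. If a real random variable $X$ has differential entropy $\mathrm{Ent}(X)$, in bits, then for every $a$,
$$\mathbb E|X-a|\ge 2^{\mathrm{Ent}(X)}/(2e). \tag{1}$$

## 3 Related Work

IDPs grew out of work on policy teaching [14]. In the more recent principal-agent bandit games [5, 12], the agent is myopic and the principal may attach incentives to all actions at once. In an IDP each offer names a single action, which is what makes a large action set expensive.

Amin, Rostamizadeh and Syed [1] introduced regret against a discounting buyer of one good and proved a lower bound of $\Omega(\tau)$. Following Mohri and Muñoz Medina [10], Drutsa [6] obtained regret $O(\tau\log\tau\log\log H)$ for a fixed valuation. We borrow his use of exploitation steps to remove the need to know $H$.

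The closest work is that of Haghtalab, Lykouris, Nietert and Wei [8]. They use delays to reduce learning from a discounting agent to learning from approximate myopic responses, and obtain $O(\log H+\tau\log\tau)$ for a fixed valuation. Wu, Zhong and Yang [13] use delays in a similar way. We use delays too, and Lemma 5.1 is a variant of the argument in [8]. However, a guarantee that holds for all approximately myopic agents also holds for the myopic one, so such a reduction cannot beat $\sqrt H$ in our problem.

Our way of asking questions has several precedents. Eliciting a preference through a random offer goes back to Becker, DeGroot and Marschak [3]. Drutsa [7] lets the response to one price select the next, in order to keep prices monotone. Zuo [15] studies explicit menus in pricing against a non-myopic buyer. We use accept and reject decisions to query whole sets of actions, and to our knowledge the resulting improvement over the myopic regret is new. The imitation step in Theorem 7.2 is the classical information rent argument [2].

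## 4 Incentive Decision Process Model

There are $N$ alternate actions. They have known costs $0\le c_1\le\dots\le c_N\le1$ to the principal, and hidden, static thresholds $1\ge t_1\ge\dots\ge t_N\ge0$. At each step $s=1,\dots,H$, the principal makes an offer $(n,\delta)$ with $\delta\in[0,2]$.

- If the agent accepts, the principal pays the offer's *total* $c_n+\delta$, and the agent gains $u_s=\delta-t_n$.
- If the agent rejects, the principal pays the default cost $4$, and the agent gains $u_s=0$.

The ordering of the actions and the high default cost are as in [11]. Unlike [11], we allow a continuum of incentives, including some above every threshold, and we assume no prior.

The principal commits to a policy, which gives the distribution of the next offer after each history of offers and responses. The agent knows the policy and its own thresholds $t$, but not future coin flips. Let $V_s(h,t)$ be the largest value of $\mathbb E\sum_{i\ge s}\beta^{i-s}u_i$ that the agent can obtain after a history $h$ of $s-1$ steps. The agent can always reject, and it gains at most $2$ per step, so
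$$0\le V_s(h,t)\le2\tau. \tag{2}$$
A *best response* maximizes $u_s+\beta V_{s+1}$ at every step. For $\beta=0$ this is the myopic agent. Ties may be broken by any measurable rule.

Write $v_n=c_n+t_n$. For a set $S$ of actions let $v(S)=\min_{n\in S}v_n$, and let $v^*=\min_nv_n$. Note that $c_1\le v^*\le c_1+1$. The *regret* of a step is its cost minus $v^*$, and is at most $4$. The regret of a policy is the expected sum of these terms under the worst best response. Regret is never negative (Lemma 7.1), so a regret bound is also an additive guarantee relative to the Bayes-optimal policy for any prior.

Let $R(H,\beta)$ be the supremum, over $N$ and the costs, of the smallest worst-case regret achievable by a principal that knows $\beta$.

**Theorem 4.1.** *For all $H\ge16$ and $\beta\in[0,1)$, with absolute constants,*
$$R(H,\beta)=\Theta\big(\log\log H+\min\{H,\tau\}+\min\{\sqrt H,m\}\big).$$

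The upper bound is Theorem 6.5, and the lower bound follows from Theorems 7.2 and 7.3.

Our policies keep a *current offer*. An *idle step* makes this offer and ignores the response. Whenever a response is ignored, the continuation value does not depend on it, so the agent acts myopically and gains $(\delta-t_n)^+$. We call $(n,\delta)$ an *anchor* if $\delta>t_n$, and we call $c_n+\delta-v^*$ its *excess*. An idle step at an anchor is accepted, and its regret equals the excess.

A policy must also be defined after unexpected responses. To this end we clip all incentives to $[0,2]$ and make any undefined choice arbitrarily. Claims about the output of a subroutine apply when it finishes within the horizon. Regret bounds also cover a subroutine that is cut short.

## 5 Learning the Threshold of a Single Action

We first show how to locate one threshold very precisely. A *test* of $(n,\delta)$ makes this offer $\ell$ times in a row. The test *passes* if more than half of the offers are accepted.

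**Lemma 5.1.** *Suppose that the offers of a test and of the $D$ steps after it are fixed before the test begins, and that $4\tau\beta^{D+1}<\ell\eta$. Then the test passes if $\delta\ge t_n+\eta$, and fails if $\delta\le t_n-\eta$.*

*Proof.* This is clear for $\beta=0$, so let $\beta>0$. A wrong outcome requires at least $\ell/2$ responses that each lose at least $\eta$ relative to the myopic response. Discounted to the start of the test, the loss is at least $\beta^{\ell-1}\ell\eta/2$. In the next $D$ steps nothing does better than myopic play. By (2), the gain after those steps is at most $2\tau\beta^{\ell+D}$, which is less than the loss. So myopic play during these $\ell+D$ steps would be strictly better. □

Next we state the search of [9] in a form that tolerates errors. A *comparison* of a point $y$ with an unknown number $z$ has *tolerance* $\theta$ if it answers "above" only when $y>z-\theta$, and "below" only when $y<z+\theta$. One of the two answers is designated as costly.

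**Lemma 5.2.** *Let $p-\theta\le z\le q+\theta$, and let $b\ge2$ and $k$ be integers with $b^k\ge(q-p)/\theta$. There is a procedure, called a scan of $[p,q]$, that returns a number in $[z+\theta,z+4\theta]$. It makes at most $k(b-1)$ comparisons at points of $[p,q]$, and at most $k$ of the answers are costly.*

*Proof.* Cut $[p,q]$ into $b$ equal parts. If "above" is costly, compare the interior endpoints in increasing order until the first "above". Keep the part that ends at this point, or the last part if there is no such point. If "below" is costly, proceed symmetrically. The new interval again satisfies $p-\theta\le z\le q+\theta$. After $k$ repetitions we have $q-p\le\theta$, so $z\in[p-\theta,p+2\theta]$. Return $p+3\theta$. □

A *probe* is a test with $\ell=1$, followed by $D$ idle steps. If $4\tau\beta^{D+1}<\eta$, then by Lemma 5.1 a probe compares its incentive with $t_n$ with tolerance $\eta$. Acceptance means "above", and we designate rejection as costly.

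To *calibrate* the current offer $(n,\delta)$, first probe action $n$ at incentive $q=\min\{\delta,1\}+\eta$. Then scan for $t_n$ with $k=\lceil\log_b(2/\eta)\rceil$. Use the interval $[0,q]$ if the first probe was accepted, and $[0,1]$ otherwise.

**Lemma 5.3.** *If $4\tau\beta^{D+1}<\eta\le1/4$, calibration uses at most $kb$ probes and returns $\delta^\circ\in[t_n+\eta,t_n+4\eta]$. If $(n,\delta)$ is an anchor, then at most $k$ probes are rejected, and no probe has an incentive above $\delta+\eta$.*

*Proof.* If the first probe is accepted, then $t_n<q+\eta$. So Lemma 5.2 applies in both cases. For an anchor we have $q\ge t_n+\eta$, so the first probe is accepted and the scan stays within $[0,q]$. □

## 6 Multiple Alternate Actions

The order of the actions is used only to build small representative sets. Given $\zeta>0$, cut $[0,1]$ into $\lceil1/\zeta\rceil$ intervals of length at most $\zeta$. Among the actions whose costs lie in the same interval, keep the one of highest index. Call the resulting set $A_\zeta$. The representative of an optimal action costs at most $\zeta$ more than that action, and its threshold is no larger. Hence
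$$|A_\zeta|\le\lceil1/\zeta\rceil\qquad\text{and}\qquad v(A_\zeta)\le v^*+\zeta. \tag{3}$$

We now use a calibrated offer to question the agent. Fix an integer $b\ge16$, put $\zeta=b^{-5}$, and suppose that $\eta$ and $D$ satisfy
$$4\tau\beta^{D+1}<\eta\qquad\text{and}\qquad9\eta<\beta b^{-10}. \tag{4}$$
Let the current offer be $(n,\delta^\circ)$, where $\delta^\circ-t_n\in[\eta,4\eta]$. For a set $S$ of actions and a total $y\le c_1+2$, the *question* $(S,y)$ takes $D+2$ steps:

1. Make the current offer. Record acceptance as *no* and rejection as *yes*.
2. After *no*, idle for one step. After *yes*, draw $n'$ uniformly from $S$, offer $(n',(y-c_{n'})^+)$, and ignore the response.
3. Idle for $D$ steps.

**Lemma 6.1.** *Assume (4) and $|S|\le b^5$. The answer is yes only if $v(S)<y$, and no only if $v(S)>y-\zeta$.*

*Proof.* Over the first two steps, *no* is worth $(1+\beta)(\delta^\circ-t_n)$ to the agent, which lies in $[\eta,8\eta]$. *Yes* is worth
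$$\frac{\beta}{|S|}\sum_{n'\in S}(y-v_{n'})^+.$$
The last $D$ steps are worth the same after either answer. By (2) and (4), everything after them changes the comparison by at most $2\tau\beta^{D+2}<\eta$.

If $v(S)\ge y$, the displayed quantity is zero, so *no* is strictly better. If $v(S)\le y-\zeta$, the displayed quantity is at least $\beta b^{-10}>9\eta$, so *yes* is strictly better. □

Thus a question compares $y$ with $v(S)$ with tolerance $\zeta$, where *yes* means "above". We designate *yes* as costly. Algorithm 1 uses questions first to find the value of the best offer and then to find its action.

> **Algorithm 1** Phase$(b,\eta,D)$
>
> 1. Calibrate the current offer $(n,\delta)$ and replace it by $(n,\delta^\circ)$.
> 2. Let $\zeta=b^{-5}$ and $S_0=A_\zeta$. Scan $[0,2]$ for $v(S_0)$, using questions $(S_0,y)$ and six repetitions. Call the result $y_0$.
> 3. For $i=1,\dots,5$, split $S_{i-1}$ into at most $b$ nonempty parts of size at most $b^{5-i}$. Ask $(S,y_0+i\zeta)$ for each part $S$ in turn, until the first *yes*. Let $S_i$ be that part.
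> 4. Now $S_5=\{n'\}$. Make $(n',\,y_0+5\zeta-c_{n'})$ the current offer, and idle for $b^4$ steps.

**Lemma 6.2.** *Assume (4), and let $k=\lceil\log_b(2/\eta)\rceil$. Whatever the initial offer, the phase ends with an anchor of excess at most $b^{-4}$. If the initial offer is an anchor of excess at most $b^{-2}$, then the regret of the phase is $O(k(1+D/b))$.*

*Proof.* By Lemma 5.3, line 1 produces the offer needed for questions. By (3) and Lemmas 5.2 and 6.1,
$$v(S_0)<y_0\le v^*+5\zeta.$$
In particular, every total used in a question is at most $c_1+2$.

We claim that $v(S_i)<y_0+i\zeta$ for each $i$. Suppose this holds for $i-1$. By Lemma 6.1, the part containing a best action of $S_{i-1}$ cannot receive the answer *no*. So some part receives *yes*, and the same lemma gives the claim for that part. The final offer is therefore an anchor, and its excess is at most $10\zeta\le b^{-4}$.

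Now suppose that the initial offer is an anchor of excess at most $b^{-2}$. The phase makes at most $(k+11)b$ probes and questions, each lasting at most $D+2$ steps. At most $k+11$ of them have a costly answer, and each of those has at most two steps of regret up to $4$. Every other step in lines 1–3 is an accepted offer of regret at most $b^{-2}+4\eta\le2b^{-2}$. Line 4 has regret at most $1$. The sum is at most
$$8(k+11)+2(k+11)(D+2)/b+1.\qquad\square$$

We square $b$ after each phase, so that the anchor produced by one phase has the excess required by the next. Since a completed phase lasts at least $b^4$ steps, only $O(\log\log H)$ phases begin within the horizon.

A phase repairs any errors made before it. This lets us ignore $\beta$ altogether.

**Theorem 6.3.** *There is a randomized policy, depending on neither $\beta$ nor $H$, with the following property. For all $\beta\in(0,1)$, all $H\ge16$ and all thresholds, its regret is at most $C\log\log H+C_\beta$. Here $C$ is an absolute constant, and $C_\beta$ is bounded by a polynomial in $\tau$ and $1/\beta$. Neither depends on $N$.*

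*Proof.* Start from the offer $(1,2)$. Run Phase$(b,b^{-13},b)$ for $b=16,16^2,16^4,\dots$. Then $k\le14$, and a phase lasts $O(b^4)$ steps whatever the agent does.

Condition (4) holds for all $b\ge b^*$, where $b^*=O(\tau\log(2\tau)+\beta^{-1/3})$ and we may take $b^*\ge16$. The first phase with $b\ge b^*$ has $b\le(b^*)^2$. So the regret up to the end of that phase is $O((b^*)^8)$. By Lemma 6.2, each later phase starts from an anchor of excess at most $b^{-2}$ and has regret $O(1)$. □

To obtain the best dependence on $\beta$, we precede the phases by a warm-up that does not rely on foresight.

**Lemma 6.4.** *Let $\beta\in[0,1)$ be known, and let $B\in[1,\infty]$. There is a deterministic warm-up with regret $O(\tau+\min\{B,\sqrt H\})$. If it ends within the horizon, then it yields an anchor of excess at most $1/B$, and $B=O(\sqrt H)$.*

*Proof.* We maintain an anchor of excess at most $\varepsilon$, starting with $(1,2)$ and $\varepsilon=2$. While $\varepsilon>1/B$, we run the following iteration.

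Let $x$ be the anchor's total, and set
$$y=x-\varepsilon/2,\qquad\ell=\lceil\tau\varepsilon^2\rceil,\qquad D=\lceil\tau\ln(64/\varepsilon^3)\rceil.$$
Test $(n,y-c_n)$ for each $n\in A_{\varepsilon/8}$. If $y<c_n$, skip the test and count it as failed. Then idle for $D+\lceil\varepsilon^{-2}\rceil$ steps. The total of the anchor never increases, so all these incentives are at most $2$. Lemma 5.1 applies to every test with $\eta=\varepsilon/8$, and there are two cases.

- If some $n$ passes, then $v_n<y+\varepsilon/8$. We adopt the anchor with action $n$ and total $y+\varepsilon/8$. Its excess is at most $5\varepsilon/8$.
- If none passes, then $v(A_{\varepsilon/8})>y-\varepsilon/8$. By (3), $v^*>x-3\varepsilon/4$, and we keep the old anchor.

In both cases we may replace $\varepsilon$ by $3\varepsilon/4$.

The tests have regret $O(\ell/\varepsilon)=O(\tau\varepsilon+1/\varepsilon)$. The idle steps have regret $O(\tau\varepsilon\log(4/\varepsilon)+1/\varepsilon)$. Summing over the geometric sequence of values of $\varepsilon$ gives $O(\tau+1/\varepsilon')$, where $\varepsilon'$ belongs to the last iteration begun. We have $1/\varepsilon'<B$. A completed iteration lasts at least $\varepsilon^{-2}$ steps, so also $1/\varepsilon'=O(\sqrt H)$. Finally, if the warm-up ends, then $B\le4/(3\varepsilon')=O(\sqrt H)$. □

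**Theorem 6.5.** *For each $\beta\in[0,1)$ there is a policy, not depending on $H$, whose regret is $O(\log\log H+\min\{H,\tau\}+\min\{\sqrt H,m\})$ for all $H\ge16$ and all thresholds.*

*Proof.* Let $b_0=\max\{16,\lceil\tau^{1/4}\rceil,\lceil\sqrt m\rceil\}$, and run the warm-up with $B=b_0^2$. Its regret is $O(\tau+\min\{\sqrt H,m\})$. For $\beta=0$ it never ends. If it does end, then $m=O(\sqrt H)$.

After the warm-up, run phases with $b=b_0,b_0^2,b_0^4,\dots$ and
$$\eta=\beta b^{-12},\qquad D=\lceil\tau\ln(5\tau b^{12})\rceil.$$
These parameters satisfy (4). Since $b^4\ge\tau$, we have $D=O(\tau\log b)$. By Lemma 6.2, a phase has regret
$$O\Big(\Big(1+\frac{\log(1/\beta)}{\log b}\Big)\Big(1+\frac{\tau\log b}{b}\Big)\Big).$$

If $\beta\ge1/2$, the first factor is bounded, and the phases have total regret $O(\log\log H+\tau)$.

If $\beta<1/2$, the second factor is bounded, and the phases have total regret $O(\log\log H+\log(1/\beta)/\log b_0)$. The last term is $O(m)$, because $\log(1/\beta)<(m+1)\log(m+1)$ and $b_0\ge\max\{16,\sqrt m\}$.

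Since regret never exceeds $4H$, we may replace $\tau$ by $\min\{H,\tau\}$. □

## 7 Lower Bounds

The bounds in this section hold for every randomized policy and every tie-breaking rule. A forward-looking agent may accept an offer at a loss, so a single step can have negative regret. We first show that such steps do not help the principal overall.

Write the regret of step $s$ as $u_s+w_s$. The *waste* $w_s$ equals $v_n-v^*\ge0$ if an offer of action $n$ is accepted, and $4-v^*\ge2$ after a rejection. Let $W_s(h,t)$ be the expected sum of regrets from step $s$ onward, discounted by $\beta$, given the history $h$ and the thresholds $t$. It is the sum of $V_s(h,t)$ and the expected discounted waste.

**Lemma 7.1.** *The regret is at least $\mathbb E\sum_sw_s$. It also equals $\mathbb EW_1+(1-\beta)\sum_{s=2}^H\mathbb EW_s$.*

*Proof.* If $z_s=Z_s-\beta Z_{s+1}$ and $Z_{H+1}=0$, then $\sum_{s=1}^Hz_s=Z_1+(1-\beta)\sum_{s=2}^HZ_s$. Taking $Z_s=\mathbb EV_s\ge0$ gives $\mathbb E\sum_su_s\ge0$, which proves the first claim. Taking $Z_s=\mathbb EW_s$ proves the second. □

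The first two terms in Theorem 4.1 correspond to the pricing bounds of [9] and [1]. We give a proof that applies to strategic responses for every $\beta$.

**Theorem 7.2.** *Let $N=1$ and $H\ge16$. Every policy has regret $\Omega(\log\log H+\min\{H,\tau\})$ for some threshold.*

*Proof.* Let $\tau_s=\tau(1-\beta^{H-s+1})$ be the discounted number of steps from $s$ onward. Fix a history $h$ and thresholds $t<t'$. Let $Y$ be the expected discounted number of rejections that an agent with threshold $t'$ makes after $h$. An agent with threshold $t$ can imitate it, so
$$W_s(h,t)\ge V_s(h,t)\ge(t'-t)(\tau_s-Y).$$
Also $W_s(h,t')\ge2Y$. Adding the two inequalities gives
$$W_s(h,t)+W_s(h,t')\ge\tau_s|t-t'|. \tag{5}$$

Take $s=1$, $t=0$ and $t'=1$. By Lemma 7.1, one of these thresholds has regret at least $\tau_1/2\ge\frac12(1-1/e)\min\{H,\tau\}$.

It remains to prove a bound of $\Omega(\log\log H)$, and we may assume that $\tau\le H/2$. Draw $t$ uniformly from $[0,1]$, and let $\rho$ be the average regret. Let $I_s$ be the mutual information between $t$ and the history before step $s$. We bound $I_s$ from both sides.

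Apply (5) to two independent draws from the posterior given the history. By (1) and Jensen's inequality, $2\,\mathbb EW_s\ge\tau_s2^{-I_s}/(2e)$. For $s\le H/2$ we have $(1-\beta)\tau_s\ge1-1/e$, and hence $(1-\beta)\mathbb EW_s\ge2^{-I_s}/20$. Since $I_s$ is nondecreasing, Lemma 7.1 gives $\rho\ge s2^{-I_s}/20$. In particular $20\rho\ge1$, and
$$I_s\ge\log s-\log(20\rho)\qquad\text{for }s\le H/2. \tag{6}$$

Let $p_i$ be the probability of a rejection at step $i$. By Lemma 7.1, $2\sum_ip_i\le\rho$. Given the past, an offer is independent of $t$, so $I_s$ is at most the sum of the entropies of the earlier responses. Bound the entropy of response $i$ by its cross-entropy against the rejection probability $(i+1)^{-2}$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we obtain
$$I_s\le1+2\sum_{i<s}p_i\log(i+1). \tag{7}$$

Let $J$ be the largest integer with $2^{2^J}\le H/2$. For $j=0,\dots,J$, combine (6) and (7) at $s=2^{2^j}$, multiply by $2^{-j}$, and sum. The term $p_i$ appears only when $2^j\ge\log(i+1)$, and the weights $2^{-j}$ of those indices sum to at most $2/\log(i+1)$. Therefore
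$$J+1-2\log(20\rho)\le2+4\sum_ip_i\le2+2\rho.$$
Together with $\rho\ge1/20$, this gives $\rho=\Omega(\log\log H)$. □

We next show that very weak foresight cannot be used cheaply. The principal would first have to learn some threshold to within about $\beta$.

**Theorem 7.3.** *Let $N\ge8$ be a multiple of $4$ with $N\le\min\{\sqrt H,m\}$, and let $c_n=n/N$. Every policy has regret at least $N/20$ for some thresholds.*

*Proof.* Put $g=1/(4N)$. Draw an action $n^*$ uniformly, and draw $\xi_1,\dots,\xi_N$ uniformly from $[0,g]$, all independently. Define
$$t_n^0=1-n/N+\xi_n+2g,\qquad t_n=t_n^0-2g\cdot\mathbf 1[n=n^*].$$
The thresholds $t_n$ decrease with $n$ and lie in $[0,1]$. Any step that offers an action other than $n^*$ has waste at least $g$.

Fix the principal's coin flips, so that each offer is a function of the earlier responses. Let $L=N^2\le H$ and $k=N/4$. Define a *reference run* in which $(n,\delta)$ is accepted exactly when $\delta\ge t_n^0$. Stop this run after $L$ steps or $k$ rejections, whichever comes first. The reference run is independent of $n^*$. Consider three events.

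1. Some response sequence of length less than $L$, with fewer than $k$ rejections, leads to an offer $(n,\delta)$ with $|\delta-t_n|\le4\beta$. There are at most $L^k=N^{N/2}$ such sequences. For each one, the probability is at most $8\beta/g=32N\beta$. Since $\beta\le N^{-N}$, this event has probability at most $32N^{1-N/2}\le1/16$.
2. The reference run rejects an offer of $n^*$. This has probability at most $k/N=1/4$.
3. The reference run offers $n^*$ more than $L/2$ times. By Markov's inequality, this has probability at most $2/N\le1/4$.

With probability at least $7/16$, none of these events occurs. Assume this is the case.

By (2), the agent responds myopically whenever $|\delta-t_n|>4\beta$, because $4\beta\ge2\beta\tau$. By induction on the step, the real run then agrees with the reference run until the latter stops. Indeed, the thresholds agree for $n\ne n^*$, and every offer of $n^*$ is accepted in both runs.

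So the real run either has $k$ rejections or has at least $L/2$ steps that do not offer $n^*$. Its waste is at least $\min\{2k,gL/2\}=N/8$. By Lemma 7.1, the average regret is at least $7N/128>N/20$. □

Take $N$ as large as Theorem 7.3 allows. If no $N$ is allowed, then $\min\{\sqrt H,m\}<8$ and Theorem 7.2 suffices. This completes the proof of Theorem 4.1.

Call a policy *strategy proof* if responding myopically is optimal for the agent, whatever its thresholds.

**Corollary 7.4.** *For every $H\ge64$ there is an IDP with at most $\sqrt H$ actions on which every strategy proof policy, facing the myopic responses that it induces, has worst-case regret $\Omega(\sqrt H)$. This holds for every discount factor.*

*Proof.* Theorem 7.3 with $\beta=0$ applies to myopic responses to any policy. □

On the same IDP, for fixed $\beta\in(0,1)$, Theorem 6.3 gives regret $O(\log\log H)$.

## 8 Discussion and Extensions

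**Unordered Actions:** Foresight still helps when the thresholds are arbitrary numbers in $[0,1]$. In this setting we let the agent spell out the name of its best action.

**Theorem 8.1.** *Fix a known $\beta\in(0,1)$, and let $H\ge16$. For $N$ actions with unordered thresholds, the minimax regret, in the worst case over costs, is $\Theta(\min\{H,\log N+\log\log H\})$. The constants depend only on $\beta$. For $\beta=0$, the minimax regret is $\Omega(\min\{H,N\})$.*

*Proof.* We begin with the upper bound. A *null step* offers incentive $0$ and ignores the response, so the agent gains nothing from it.

*Fast calibration.* For any action $n$ and any $\eta\in(0,1)$, we find $\delta^\circ\in[t_n+\eta,t_n+2\eta]$ in $O(\log(2/\eta))$ steps. Start from $[p,q]=[0,1]$. While $w=q-p$ exceeds $\eta$, offer the midpoint of the interval and then take $D_0=\lceil\tau\ln(13\tau)\rceil$ null steps. Keep $[p,q-w/4]$ after an acceptance, and $[p+w/4,q]$ after a rejection. At the end, take $D_1=\lceil\tau\ln(1/\eta)\rceil$ null steps and return $q+\eta$.

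To see that this is correct, suppose that $t_n\in[p,q]$ before an offer. Whatever the agent does, it gains at most $w$ in each later step of the procedure. Its continuation value after the next $D_0$ null steps therefore lies between $0$ and $\tau w+2\tau\beta^{D_1}\le3\tau w$. Since $3\tau w\beta^{D_0}<w/4$, it responds myopically if the midpoint is at least $w/4$ from $t_n$. So $t_n$ stays in the interval.

*Naming an action.* Set
$$b_0=\max\{16,N\},\qquad\zeta=b_0^{-2}/4,\qquad L=\lceil\log N\rceil,\qquad\eta=\frac{\beta^L\zeta}{2L+1}.$$
Apply fast calibration to action $1$ with this $\eta$, and make the resulting offer $L$ times. Read the responses as a binary word, which names an action $n'$ through a fixed map onto the set of actions. Offer $(n',2-c_{n'})$ and ignore the response. Then take $\lceil\tau\ln(2\tau/\zeta)\rceil$ null steps.

A word that names $n'$ is worth $\beta^L(2-v_{n'})$ to the agent, plus two nonnegative terms. One is the gain from the $L$ responses, which is at most $2\eta L\le\beta^L\zeta$. The other is the value of the future after the null steps, which is also at most $\beta^L\zeta$. Hence the agent names an action with $v_{n'}\le v^*+2\zeta$.

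Fast calibration of $n'$ with parameter $\zeta$ now gives an anchor of excess at most $4\zeta=b_0^{-2}$. All of this takes $O(\log b_0)$ steps. Finally, run the phases of Theorem 6.5 from this $b_0$, with the set of all actions in place of $A_\zeta$. This set has at most $b^5$ elements and contains an optimal action, so Lemma 6.2 applies. For fixed $\beta$, each phase has regret $O(1)$.

*Lower bounds.* The proof of Theorem 7.2 is unchanged if all $N$ actions share one cost and one threshold. This gives the bound $\Omega(\log\log H)$.

Next let all costs be $0$. Give a uniformly random action $n^*$ threshold $0$, and give the others threshold $1$. Each step that does not offer $n^*$ has waste at least $1$. For fixed coin flips, fewer than $2^j$ actions can be offered in the first $j$ steps, over all response sequences. So with probability at least $1/2$, action $n^*$ is not offered in the first $\lfloor\log N\rfloor-1$ steps.

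Now take a myopic agent that accepts when indifferent. Until $n^*$ is offered, the run agrees with the run in which all thresholds equal $1$. So with probability at least $1/2$, action $n^*$ is not offered in the first $\lfloor N/2\rfloor$ steps. Lemma 7.1 completes both bounds. □

**Deterministic Policies:** Fast calibration and naming use no randomness. In an ordered IDP with fixed, known $\beta\in(0,1)$ and known $H$, apply them to the set $A_{1/H}$ with $b_0=H$, and idle afterwards. This gives a deterministic policy with regret $O(\log H)$ for any $N$. We do not know whether a deterministic policy can reach $O(\log\log H)$.

**Other Directions:** Our upper bounds depend on commitment and on an agent that responds to very small gains. It would be useful to know how regret grows when the agent ignores gains below a given size. We have also not treated a fixed finite list of incentives, or thresholds that change over time.

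## 9 Conclusion

We have determined the minimax regret of IDPs with real-valued incentives, a committed principal and an exactly best-responding agent, for every known discount factor in $[0,1)$. Any fixed discount factor strictly between $0$ and $1$, even an unknown one, lowers the worst-case regret from $\sqrt H$ to $\log\log H$. Strategy proof policies give up this gain, because they prevent the agent from using a rejection to report on actions that it has not been offered.
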